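\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\kurt}{\operatorname{kurt}}
\newcommand{\Id}{\mathrm{Id}}
\numberwithin{equation}{section}

\begin{document}
\title{The information in a differentially private bi-degree sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Directed network models with independent edges are often fitted to a noisy bi-degree sequence by the method of moments. In models such as the Probit model the degrees are not sufficient and their likelihood is intractable, so it is unclear whether the release could be put to better use. Give each edge a conductance equal to its variance, and let $R$ be the largest effective resistance. For binary edges on $n$ nodes with $R\log(2n)\le 1/500$, we prove that the Fisher information matrix of the bi-degree sequence equals the inverse sandwich matrix of the moment equations, up to $O(R)$ times the information in the whole graph. The order $R$ is sharp. The result extends to integer weights that satisfy a Poincar\'e inequality and a moment bound. We also show that the degrees locally form a location family. Now suppose that all pairs are observed, the edge laws are regular with variances of a common order $\rho$, and the privacy parameter satisfies $n\rho\min(1,\epsilon)/\log n\to\infty$. Then, for any fixed number of parameters, a centred moment estimator is locally asymptotically minimax among all estimators based on the discrete Laplace release. This includes the cases in which its limit is not normal.
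\end{abstract}

\section{Introduction}
A sensitive network is often published only through the degrees of its nodes. To meet the standard of differential privacy \cite{DMNS}, the curator adds noise to each degree. An analyst then has $2n$ noisy counts, and needs to know how accurately they determine a model for the network.

Karwa and Slavkovi\'c \cite{KS} obtained consistent and asymptotically normal estimators from such a release in the $\beta$-model, and Yan \cite{Yan} did so in the directed $p_0$ model. Mandal and Nandy \cite{MN} studied minimax rates, up to constants and logarithms, in private $\beta$-models. In all these models the degrees are sufficient. Pan, Hu and Li \cite{PHL} treated a general class of directed models, including the Probit model, and derived the limit law of a moment estimator. In that class the degrees are in general not sufficient. Their likelihood is a sum over all graphs with given margins, and the moment equations use only their expectations. This leaves open whether the rest of their distribution carries information that a better estimator could exploit. A central limit theorem for finitely many degrees cannot settle the matter, because an estimator may use all $2n$ of them.

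Accurate formulas for the probability of a degree sequence are known for dense graphs \cite{BH}, for nearly regular degrees \cite{LW}, and for expanders of degree at least $n^{1/3+\varepsilon}$ \cite{IIM}. They come from counting graphs, which corresponds to the logistic link. Tseng \cite{Tseng} compares the laws of row and column totals for edge probabilities with particular rank-one sign patterns. We know of no result that gives the information in the degrees for a general link.

In this paper we determine that information for networks with independent edges and small effective resistances. For binary edges we require only that all resistances be at most a small constant divided by $\log n$. No expansion property is needed, and the edge probabilities need not be comparable. We prove that an additive statistic which is uncorrelated with the degrees is nearly unpredictable by \emph{any} function of them (Theorem \ref{t1}). This gives the whole Fisher information matrix (Theorem \ref{t2}), and shows that a small change of parameters essentially translates the law of the degrees (Theorem \ref{t3}). For regular models with all pairs observed and comparable edge variances, we deduce the exact local minimax risk of the Laplace release (Theorem \ref{t4}). Here the expected degrees, and their ratio to the noise scale, need only grow faster than $\log n$.

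Our method is closest to that of Johnson and Barron \cite{JB}. For sums of independent real variables, they use a Poincar\'e inequality to show that a nearly additive function of the sum is nearly linear; see also \cite{ABBN}. We apply this idea at every level of the Hoeffding decomposition and link consecutive levels by effective resistance. The dimension then enters only through its logarithm.

Section \ref{s2} describes the model and states the theorems. Section \ref{s3} applies them to the Probit model and to the disclosure of a single edge. Section \ref{s4} gives two examples on sharpness, and Section \ref{s5} discusses limitations. The Appendix contains the proofs.

\section{Main results}\label{s2}
Consider a directed network on $n$ nodes with independent integer weights $a_{i,j}$. The index $(i,j)$ runs over a given set of ordered pairs with $i\ne j$. The out-degrees are $d_i=\sum_j a_{i,j}$ and the in-degrees are $b_j=\sum_i a_{i,j}$. Our main example is the class studied in \cite{PHL}, which we write as
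\begin{equation}\label{model}
\P(a_{i,j}=a)=f(a;\alpha_i+\beta_j),\qquad \beta_n=0 .
\end{equation}
Let $\mu(x)$, $c(x)$ and $\iota(x)$ be the mean, variance and Fisher information of $f(\cdot;x)$, where $x$ ranges over an interval. We assume $\mu'>0$.

We call a family of laws \emph{smooth} if its second moments are locally bounded and the square root of its mass function is continuously differentiable in $\ell_2$. All families below are smooth. Thus the derivative of a mean is its covariance with the score, and the score of a statistic is the conditional expectation of the full score.

Split each node $i$ into a sending vertex $i$ and a receiving vertex $n+i$, and put $N=2n$. Let $\one_u$ be the $u$th unit vector of $\R^N$ and $\one$ the vector of ones. The pair $e=(i,j)$ becomes an edge with ends $e^+=i$ and $e^-=n+j$. With $\delta_e=\one_{e^+}-\one_{e^-}$, the bi-degree sequence is
\begin{equation}\label{X}
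X=(d_1,\dots,d_n,-b_1,\dots,-b_n)^\top=\sum_e a_e\delta_e .
\end{equation}
Put $\theta=(\alpha_1,\dots,\alpha_n,-\beta_1,\dots,-\beta_n)^\top$, so that $\delta_e^\top\theta=\alpha_i+\beta_j$ and $\theta_N=0$. With $\mu_e=\E a_e$ and $c_e=\Var a_e>0$, define
\[
m(\theta)=\E_\theta X,\qquad U=\Cov X=\sum_e c_e\delta_e\delta_e^\top,\qquad
V=\sum_e\mu'(\delta_e^\top\theta)\,\delta_e\delta_e^\top .
\]
We write $U_0,V_0$ for these matrices without their last row and column.

\subsection{Differential privacy}
A release is $\epsilon$-edge differentially private if changing one weight by one unit changes the probability of any set of outputs by a factor of at most $e^\epsilon$. As in \cite{KS,Yan,PHL}, this is achieved by publishing
\[
\tilde X=X+\gamma,\qquad \P(\gamma_u=z)=\frac{1-\lambda}{1+\lambda}\lambda^{|z|}\quad(z\in\Z),\qquad \lambda=e^{-\epsilon/2},
\]
with independent $\gamma_u$. The noise variance is $\tau^2=2\lambda/(1-\lambda)^2\le 8/\epsilon^2$. We allow $\epsilon=\infty$, which means no noise.

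The coordinates of $m(\theta)$ sum to zero. We define the \emph{centred moment estimator} $\hat\theta$ by
\begin{equation}\label{est}
m(\hat\theta)=\tilde X-N^{-1}(\one^\top\tilde X)\one,\qquad \hat\theta_N=0 ,
\end{equation}
and put $\hat\theta=0$ if there is no solution. On a connected graph there is at most one solution, since $m$ is the gradient of a function that is strictly convex on $\{\theta_N=0\}$.

\subsection{The information in the bi-degree sequence}
The results of this subsection hold for $X=\sum_ea_e\delta_e$ on any finite connected loopless multigraph with $N\ge2$ vertices and independent integer weights. The matrix $U$ is the Laplacian with conductances $c_e$. Writing $U^+$ for its pseudoinverse, the effective resistances are
\[
R_{uv}=(\one_u-\one_v)^\top U^+(\one_u-\one_v),\qquad R=\max_{u,v}R_{uv}.
\]
If all pairs of nodes are observed and $c_e\asymp\rho$, then $R\asymp 1/(n\rho)$.

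We assume that, for some $K\ge1$, every edge satisfies the Poincar\'e inequality
\begin{equation}\label{P}
\Var h(a_e)\le K\,\E\{h(a_e+1)-h(a_e)\}^2
\end{equation}
for all $h:\Z\to\R$ with bounded increments. In particular $c_e\le K$. Binary edges always satisfy \eqref{P} with $K=1$. Poisson weights satisfy it with $K=\max(1,\mu_e)$. A law on $\{0,\dots,q\}$ whose masses are at least $p$ satisfies it with $K=q/p$. Our only structural assumption is
\begin{equation}\label{small}
KR\log(KN)\le 1/500 .
\end{equation}
Put $\kappa=KR$ and $\eta=e^{-1/(100\kappa)}$. For a centred variable $Y$, let $\|Y\|=(\E Y^2)^{1/2}$ and $\kurt(Y)=\E Y^4/\|Y\|^4$. In this subsection $C$ is an absolute constant.

\begin{theorem}\label{t1}
Assume \eqref{P} and \eqref{small}.

(i) Let $Y=\sum_eY_e(a_e)$ have mean zero and finite positive variance, and be uncorrelated with $X$. Then
\[
\E|\E(Y\mid X)|\le16\sqrt\kappa\,\|Y\|,\qquad
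\|\E(Y\mid X)\|^2\le\{C\kappa+\eta\kurt(Y)\}\|Y\|^2 .
\]
For binary edges the term $\eta\kurt(Y)$ can be omitted.

(ii) Let $\Lambda_{uv}(x)=(\one_u-\one_v)^\top U^+(x-\E X)$. For all vertices $u,v$,
\[
\sum_x\big|\P(X+\one_u-\one_v=x)-\{1+\Lambda_{uv}(x)\}\P(X=x)\big|\le16\sqrt{\kappa R_{uv}} .
\]
\end{theorem}

Now let the edge laws depend smoothly on a parameter of any dimension. Denote the Fisher information matrices of the whole graph, of $X$ and of $\tilde X$ by $\I_A$, $\I_X$ and $\I_{\tilde X}$. Let $\dot m$ be the Jacobian of $\E X$, and put $G=\dot m^\top U^+\dot m$. In model \eqref{model},
\[
G^{-1}=V_0^{-1}U_0V_0^{-1}
\]
is the sandwich matrix of the moment equations. We write $\preceq$ for the order of quadratic forms.

\begin{theorem}\label{t2}
Assume \eqref{P} and \eqref{small} at a given parameter value. Suppose that the edges are binary, or that on each edge every nonzero linear combination of the scores and $a_e-\mu_e$ has kurtosis at most $N^4$. Then
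\[
G\preceq\I_X\preceq G+CKR\,(\I_A-G),\qquad
\dot m^\top(U+\tau^2\Id)^+\dot m\preceq\I_{\tilde X}\preceq\I_X .
\]
In model \eqref{model}, $\I_X\preceq(1+CKR\,\Gamma)G$, where $\Gamma=\max_e(\iota/\mu')\cdot\max_e(c/\mu')$ and the functions are evaluated at $\delta_e^\top\theta$.
\end{theorem}

The matrix $\I_A-G$ is the information that the moment equations miss. The theorem says that, in every direction, at most a fraction $O(KR)$ of it can be recovered from the degrees.

When the noise is not negligible the experiment is not asymptotically normal, and Fisher information does not determine the optimal risk. The following comparison covers that case. We write $\TV$ for total variation distance.

\begin{theorem}\label{t3}
Let the edge laws follow a smooth path indexed by $s\in[0,1]$, with degree vector $X^{(s)}$ and whole-graph Fisher information $\I_A(s)$ for $s$. Assume \eqref{P} along the path, and assume \eqref{small} with $R$ the supremum of the resistances along the path. If $\E X^{(s)}=\E X^{(0)}+st$ for some $t\in\Z^N$, then
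\[
\TV\big(X^{(1)},X^{(0)}+t\big)\le8\sqrt{KR}\,\Big\{\int_0^1\sqrt{\I_A(s)}\,ds+\pi\sqrt{\|t\|_1/2}\Big\}.
\]
The same bound holds after independent noise with a common law is added to both vectors.
\end{theorem}

\subsection{Asymptotic optimality}
We return to model \eqref{model} with all $n(n-1)$ pairs observed. The family $f$, the parameter $\theta^*$ and the level $\epsilon$ may depend on $n$. We assume that there are a constant $K$ and numbers $\rho=\rho_n\in(0,1]$ such that, for every $x$ within distance one of some $\alpha_i^*+\beta_j^*$, the law $f(\cdot;x)$ satisfies \eqref{P} and
\begin{equation}\label{reg}
\begin{gathered}
\rho/K\le c(x),\ \mu'(x)\le K\rho,\\
\max\big\{|\mu''(x)|,\ |c'(x)|,\ \iota(x),\ \E_x\big[(a-\mu(x))^2e^{|a-\mu(x)|/K}\big]\big\}\le K\rho .
\end{gathered}
\end{equation}
Let $\sigma_u^2=U_{uu}$ and $v_u=V_{uu}$ at $\theta^*$. The scales of a released degree and of the estimation error are
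\[
\nu_n=(n\rho+\tau^2)^{1/2},\qquad \omega_n=\nu_n/(n\rho).
\]
Fix $k$, and let $I\subset\{1,\dots,N-1\}$ have $k$ elements. With independent standard normal variables $g_u$, independent of $\gamma$, define
\[
\Xi_n=\frac1{\omega_n}\Big(\frac{\sigma_ug_u+\gamma_u}{v_u}-\frac{\sigma_Ng_N+\gamma_N}{v_N}\Big)_{u\in I}.
\]
Fix an even Lipschitz loss $\ell:\R^k\to[0,1]$ with convex sublevel sets. The risk of an estimator $\check\theta$ is $\mathcal R(\check\theta,\theta)=\E_\theta\,\ell\{(\check\theta-\theta)_I/\omega_n\}$.

\begin{theorem}\label{t4}
Assume the conditions above and $n\rho\min(1,\epsilon)/\log n\to\infty$. Let $H_n\to\infty$ with $H_n\omega_n\to0$, and put $\Theta_n=\{\theta:\theta_N=0,\ \|\theta-\theta^*\|_\infty\le H_n\omega_n\}$.

(i) Uniformly over $\Theta_n$, equation \eqref{est} has a solution with probability tending to one, and $\mathcal R(\hat\theta,\theta)=\E\ell(\Xi_n)+o(1)$.

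(ii) With the infimum taken over all, possibly randomized, functions of $\tilde X$,
\[
\inf_{\check\theta}\sup_{\theta\in\Theta_n}\mathcal R(\check\theta,\theta)=\E\ell(\Xi_n)+o(1).
\]
\end{theorem}

\begin{remark}
Part (i) follows familiar lines, and the new content is (ii). Each vertex contributes a normal error to the optimal limit when $\tau^2/(n\rho)\to0$, a Laplace error when this ratio tends to infinity, and their convolution in between.
\end{remark}

\begin{remark}
The estimator of \cite{PHL} discards the last released in-degree instead of centring. Its covariance, given in Theorem 2(ii) there, has the extra term $(2n-1)\tau^2/v_N^2$ in each entry. For fixed $\epsilon$ and $\rho=1$ this is of the same order as the optimal variance, so that estimator is not efficient. Yan \cite{Yan} removed the term in the $p_0$ model by denoising the release. Theorem \ref{t4} shows that once it is removed, no further first-order gain in local minimax risk is possible.
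\end{remark}

\section{Application}\label{s3}
In the Probit model the edges are binary and $\mu=\Phi$, the standard normal distribution function. Condition \eqref{reg} holds with $\rho=1$ when the parameters are bounded. It also holds in the sparse case where all $\alpha^*_i+\beta^*_j$ are within $O(1/Q_n)$ of $-Q_n\to-\infty$. There one reparametrizes the link as $\Phi(-Q_n+x/Q_n)$ and takes $\rho=\Phi(-Q_n)$. So Theorem \ref{t4} applies in both cases.

Theorem \ref{t2} gives a lower bound under much weaker conditions, and for contrasts involving any number of nodes.

\begin{corollary}\label{c1}
Consider the Probit model on any set of pairs, with $|\alpha_i^*+\beta_j^*|\le Q_n$ on those pairs and $Q_n\ge1$. Assume $R(\log n+Q_n^4)\to0$ at $\theta^*$. Then $G\preceq\I_X\preceq\{1+O(RQ_n)\}G$ at $\theta^*$. Moreover, for any nonzero $z=z_n\in\R^{N-1}$, any $H_n\to\infty$ and any estimator $T_n$ that sees the graph only through $X$,
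\[
\sup_{\|\theta-\theta^*\|_\infty\le H_n\sqrt R}\E_\theta\Big(T_n-\sum_{u<N}z_u\theta_u\Big)^2\ge\{1-o(1)\}\,z^\top V_0^{-1}U_0V_0^{-1}z .
\]
If all pairs are observed, the assumption holds whenever $Q_n^2\le q\log n$ for a constant $q<2$.
\end{corollary}

For comparison, the normal limit in \cite[Corollary 2]{PHL} requires $Q_n^2<\frac19\log n$. Theorem \ref{t1} also measures how much the degrees disclose about one edge.

\begin{corollary}\label{c2}
Let the edges be binary. An adversary knows the edge probabilities and all entries except a target $e$ and a further set $H$ of pairs. Compute $U$, $R$ and $r=R_{e^+e^-}$ from $H$, and assume $R\log(2n)\le1/500$. Let $D$ be the total variation distance between the laws of $\tilde X$ under $a_e=0$ and $a_e=1$, given the known entries. Then
\[
\big|D-\sqrt{r/(2\pi)}\big|\le C\sqrt{rR}+\tau\|U^+\delta_e\|_2 .
\]
\end{corollary}

Suppose that $H$ contains all other pairs and the variances are of order $\rho$, with $n\rho/\log n\to\infty$. Then $r\asymp1/(n\rho)$ and $\|U^+\delta_e\|_2=O(r)$, so noise with $\tau^2=o(n\rho)$ does not change this adversary's advantage to first order. This is a guarantee of the noiseless kind studied in \cite{BBGLT}. It does not replace edge differential privacy, which also covers an adversary who knows every other entry.

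\section{Examples}\label{s4}
\emph{The order $R$ is sharp.} Let $n$ be odd. Put $\varepsilon_{i,j}=1$ if $j-i$ modulo $n$ lies in $\{1,\dots,(n-1)/2\}$, and $\varepsilon_{i,j}=-1$ for the other pairs. Take binary edges with means $\frac12+\frac14\varepsilon_{i,j}$, so that $R\asymp1/n$. The statistic $Y=\sum_e\varepsilon_e(a_e-\mu_e)$ is uncorrelated with $X$, and $\|Y\|^2\asymp n^2$. For $W=\sum_i(d_i-\E d_i)^2$ we have $\Cov(Y,W)=-3n(n-1)/32$ and $\Var W=O(n^3)$. Hence
\[
\|\E(Y\mid X)\|^2\ge\Cov(Y,W)^2/\Var W\gtrsim R\,\|Y\|^2 .
\]
The family obtained by tilting with $Y$ has $G=0$ and $\I_X\gtrsim R\,\I_A$ at this point. So the order cannot be improved in Theorem \ref{t1}(i) or Theorem \ref{t2}.

\emph{Large degrees do not suffice.} Take two disjoint complete networks with edge probabilities $1/2$. Join the first to the second by two disjoint pairs $e,e'$ with fixed probabilities $p\neq p'$. The linear regression of $Y=(a_e-p)/c_e-(a_{e'}-p')/c_{e'}$ on $X$ has variance $(\delta_e-\delta_{e'})^\top U^+(\delta_e-\delta_{e'})=O(1/n)$. But $X$ determines $a_e+a_{e'}$, and $Y=1/p-1/p'\ne0$ when this sum is two. The nonlinear part of $\E(Y\mid X)$ is therefore of order one.

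\section{Discussion}\label{s5}
For independent edges and small resistances, almost all the information in a bi-degree sequence comes from its expectation. Under the conditions of Theorem \ref{t4}, this makes the centred moment estimator optimal, and evaluating the exact likelihood cannot reduce the local minimax risk to first order.

Three limitations remain. First, optimality is relative to the given release; we do not compare it with mechanisms that publish other statistics. Second, Corollary \ref{c1} is a lower bound, and we have not shown that it is attained for every design and contrast. Third, we do not know whether the logarithm in \eqref{small} is necessary.

\section*{Appendix}
\renewcommand\thesection{A}
\setcounter{subsection}{0}
\setcounter{equation}{0}

Let $\E_e$ denote expectation over $a_e$ alone. A square integrable function $Z$ of the weights has the orthogonal Hoeffding decomposition \cite{ES}
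\[
Z=\sum_SZ_S,\qquad Z_S=\prod_{e\in S}(\Id-\E_e)\prod_{e\notin S}\E_e\,Z ,
\]
where $S$ runs over sets of edges and $Z_S$ depends only on $(a_e)_{e\in S}$. Put $\mathcal HZ=\sum_eZ_{\{e\}}$. Then $\E(YZ)=\E(Y\,\mathcal HZ)$ for every centred additive $Y$. We write $S+e$ for $S\cup\{e\}$.

\subsection{Proof of Theorem \ref{t1}}
The main step shows that the additive part of a function of $X$ is nearly linear in $X$.

\begin{lemma}\label{l1}
Assume \eqref{P} and \eqref{small}. Let $W:\Z^N\to\R$ be bounded, fix a vertex $o$, and define $F\in\R^N$ by $F_w=\E W(X+\one_w-\one_o)$. Then
\[
\|\mathcal HW(X)-F^\top(X-\E X)\|\le8\sqrt\kappa\,\{\|W(X)\|+\eta\sup|W|\}.
\]
\end{lemma}

\begin{proof}
Put $Z^w=W(X+\one_w-\one_o)$, so that $Z^o=W(X)$ and $Z^w_\emptyset=F_w$. Define
\[
\Delta_S=\max_{u,v}\|Z^u_S-Z^v_S\|,\qquad x_j=2\sqrt K\Big(\sum_{|S|=j}\Delta_S^2\Big)^{1/2}.
\]

\emph{Step 1: one edge.} Fix $S$ and $e\notin S$, and put $u=e^+$, $v=e^-$ and $D_{S,e}=Z^u_S-Z^v_S$. For $y\in\Z$, let $g(y)$ be the $S$-component of $Z^v$ with $a_e$ frozen at $y$. It is a function of the weights in $S$, bounded uniformly in $y$. Since $\one_u=\one_v+\delta_e$, replacing $v$ by $u$ has the same effect as increasing $a_e$ by one. Hence
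\[
g(a_e)=Z^v_S+Z^v_{S+e},\qquad g(a_e+1)=Z^u_S+Z^u_{S+e}.
\]
The function $h(y)=g(y)-yD_{S,e}$ therefore satisfies
\[
h(a_e+1)-h(a_e)=Z^u_{S+e}-Z^v_{S+e},\qquad
h(a_e)-\E_eh(a_e)=Z^v_{S+e}-(a_e-\mu_e)D_{S,e}.
\]
Apply \eqref{P} given the weights in $S$, and take expectations. This shows that the last variable has norm at most $\sqrt K\Delta_{S+e}$. As $\|Z^o_{S+e}-Z^v_{S+e}\|\le\Delta_{S+e}$ and $K\ge1$,
\begin{equation}\label{edge}
\|Z^o_{S+e}-(a_e-\mu_e)D_{S,e}\|\le2\sqrt K\,\Delta_{S+e}.
\end{equation}
Take $S=\emptyset$ and sum the squares over $e$. Since $\sum_e(a_e-\mu_e)D_{\emptyset,e}=F^\top(X-\E X)$, the left side of the lemma is at most $x_1$.

\emph{Step 2: from one level to the next.} For $y\in\R^N$ put $\operatorname{osc}y=\max_{u,v}(y_u-y_v)$. The Cauchy--Schwarz inequality and $c_e\le K$ give
\[
(\operatorname{osc}y)^2\le R\,y^\top Uy\le R\sum_{e\notin S}c_e(\delta_e^\top y)^2+|S|\kappa\,(\operatorname{osc}y)^2 .
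\]
Let $|S|\le1/(2\kappa)$, so that the last term can be absorbed on the left. Apply this to $y=(Z^w_S)_w$ and take expectations. By independence, $c_e\|D_{S,e}\|^2=\|(a_e-\mu_e)D_{S,e}\|^2$. So \eqref{edge} gives
\[
\Delta_S^2\le2R\sum_{e\notin S}c_e\|D_{S,e}\|^2\le2R\sum_{e\notin S}\big(\|Z^o_{S+e}\|+2\sqrt K\Delta_{S+e}\big)^2 .
\]
Sum over $|S|=j$. Each set of size $j+1$ occurs $j+1$ times on the right. By Minkowski's inequality and orthogonality,
\begin{equation}\label{rec}
x_j\le\sqrt{8\kappa(j+1)}\,\big(\|Z^o\|+x_{j+1}\big),\qquad j\le1/(2\kappa).
\end{equation}

\emph{Step 3: iteration.} Let $L=\lfloor1/(32\kappa)\rfloor$, which is at least $10$ by \eqref{small}. For $j<L$ the factor in \eqref{rec} is at most $1/2$, so $x_2\le\|Z^o\|+2^{2-L}x_L$. The case $j=1$ then gives
\[
x_1\le8\sqrt\kappa\,\big(\|Z^o\|+2^{1-L}x_L\big).
\]
Since $\Delta_S^2\le2\sum_w\|Z^w_S\|^2$, orthogonality gives $x_L\le2\sqrt{2KN}\sup|W|$. Finally, $2\le KN\le e^{1/(500\kappa)}$ implies
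\[
2^{2-L}\sqrt{2KN}\le(KN)^{4}\,2^{-1/(32\kappa)}\le\eta .\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{t1}.}
We begin with (ii). The variable $\Lambda=\Lambda_{uv}(X)$ is centred and additive, and $\|\Lambda\|^2=R_{uv}$. Take $o=v$ in Lemma \ref{l1}. Then $\E\{\Lambda\,F^\top(X-\E X)\}=F_u-F_v$, and hence
\begin{equation}\label{shift}
|\E W(X+\one_u-\one_v)-\E\{(1+\Lambda)W(X)\}|\le8\sqrt{\kappa R_{uv}}\,\{\|W(X)\|+\eta\sup|W|\}.
\end{equation}
Taking the supremum over $|W|\le1$ proves (ii).

For (i), assume that $\|Y\|=1$ and that each $Y_e$ is centred. Write $\bar Y(X)=\E(Y\mid X)$, with $\bar Y=0$ off the support of $X$. As $Y$ is uncorrelated with $X$, Lemma \ref{l1} gives
\[
\E\{\bar Y(X)W(X)\}=\E\{Y\,\mathcal HW(X)\}\le8\sqrt\kappa\,\{\|W(X)\|+\eta\sup|W|\}.
\]
The choice $W=\operatorname{sign}\bar Y$ gives the first inequality of (i).

Next let $B=\{x:|\bar Y(x)|>\eta^{-1/2}\}$ and $W=\bar Y1_{B^c}$. Then $\|W(X)\|^2\le8\sqrt\kappa\,\{\|W(X)\|+\sqrt\eta\}$. Since $\sqrt\eta\le200\kappa$, this yields $\|W(X)\|^2\le C\kappa$. Also $\E\{\bar Y(X)^2;X\in B\}\le\eta\,\E Y^4$ by Jensen's inequality. This proves the second inequality.

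Now let the edges be binary. Chebyshev's inequality gives $\P(X\in B)\le\eta$. Then \eqref{shift} with $W=1_B$ gives $\P(X\pm\delta_e\in B)\le C\sqrt\eta$. Let $y_0$ be a value of $a_e$ that has probability at least $1/2$. For $y\in\{0,1\}$,
\[
\P(X\in B\mid a_e=y)=\P\{X+(y-y_0)\delta_e\in B\mid a_e=y_0\}\le C\sqrt\eta .
\]
Thus $\sum_e\E(Y_e^2;X\in B)\le C\sqrt\eta$. The variable $\sum_{e\ne e'}Y_eY_{e'}$ has norm at most $\sqrt2$, so its integral over $\{X\in B\}$ is at most $\sqrt{2\eta}$. It follows that
\[
\E\{\bar Y(X)^2;X\in B\}\le\E(Y^2;X\in B)\le C\sqrt\eta\le C\kappa .
\]
This replaces the kurtosis term.\qed

\subsection{Proofs of Theorems \ref{t2} and \ref{t3}}
\noindent{\bf Proof of Theorem \ref{t2}.}
The score in a direction $h$ is additive, and its covariance with $X$ is $\dot mh$. So it equals $h^\top\dot m^\top U^+(X-\E X)+Y$, where $Y$ is centred, additive and uncorrelated with $X$. Moreover $\|Y\|^2=h^\top(\I_A-G)h$. Conditioning on $X$ gives
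\[
h^\top\I_Xh=h^\top Gh+\|\E(Y\mid X)\|^2 .
\]
Now apply Theorem \ref{t1}(i). In the weighted case independence gives $\kurt(Y)\le3+N^4$, and \eqref{small} gives $\eta N^4\le e^{-1/(500\kappa)}\le500\kappa$.

The bounds on $\I_{\tilde X}$ follow by projecting its score onto linear functions of $\tilde X$, and from the monotonicity of Fisher information. In model \eqref{model} we have $\I_A\preceq\max_e(\iota/\mu')V_0$ and $U_0\preceq\max_e(c/\mu')V_0$. The second inequality gives $V_0\preceq\max_e(c/\mu')G$, so $\I_A\preceq\Gamma G$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{t3}.}
Since $\one^\top t=0$, the vector $t$ is a sum of $\|t\|_1/2$ vectors of the form $\one_u-\one_v$. For each of them, add an independent binary edge from $u$ to $v$ with mean $1-s$. The degree vector $\bar X^{(s)}$ of the enlarged graph has constant mean. It equals $X^{(0)}+t$ at $s=0$ and $X^{(1)}$ at $s=1$.

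Adding edges does not increase resistances, so \eqref{P} and \eqref{small} still hold. For $0<s<1$ the score $Y^{(s)}$ of the enlarged model is additive, and
\[
\|Y^{(s)}\|^2=\I_A(s)+\frac{\|t\|_1}{2s(1-s)} .
\]
It is uncorrelated with $\bar X^{(s)}$, because the mean is constant. By Theorem \ref{t1}(i),
\[
\sum_x\Big|\frac{d}{ds}\P(\bar X^{(s)}=x)\Big|=\E|\E(Y^{(s)}\mid\bar X^{(s)})|\le16\sqrt{KR}\,\|Y^{(s)}\| .
\]
Integrate over $s$ and divide by two, using $\int_0^1\{s(1-s)\}^{-1/2}ds=\pi$. Adding independent noise cannot increase total variation distance.\qed

\subsection{Proof of Theorem \ref{t4}}
Constants may now depend on $K$ and $k$, and $n$ is large. We use Proposition 1 of Yan, Leng and Zhu \cite{YLZ}, which in our sign convention reads as follows. Let $L=\sum_ew_e\delta_e\delta_e^\top$, summed over all pairs, with $\rho/K\le w_e\le K\rho$. There is a matrix $M$, depending only on $L$, such that $Lh=x$ and $h_N=0$ imply
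\begin{equation}\label{inv}
h_u=\frac{x_u}{L_{uu}}-\frac{x_N}{L_{NN}}+(Mx)_u,\qquad \max_{u,w}|M_{uw}|\le\frac C{n^2\rho}.
\end{equation}
In particular,
\begin{equation}\label{inv2}
|h_u|\le C\,\frac{|x_u|+|x_N|+\|x\|_1/n}{n\rho}.
\end{equation}
Taking $L=U$ shows that $R\le C/(n\rho)$, so \eqref{small} holds throughout $\Theta_n$. Note also that $U\preceq Cn\rho\,\Id$ and $n^{-1/2}\le\omega_n\to0$.

\begin{lemma}\label{l2}
Let $\theta\in\Theta_n$, $\one^\top x=0$ and $\|x\|_\infty\le c_0n\rho$, where $c_0>0$ is a small enough constant. Then $m(\theta+h)=m(\theta)+x$ has a solution with $h_N=0$. It satisfies \eqref{inv2} and
\[
h_u=\frac{x_u}{V_{uu}}-\frac{x_N}{V_{NN}}+(Mx)_u+O(h_u^2+\|h\|_2^2/n),
\]
where $V$ is evaluated at $\theta$ and $M$ corresponds to $V$.
\end{lemma}

\begin{proof}
For $\|h\|_\infty\le1/4$, the remainder $q(h)=m(\theta+h)-m(\theta)-Vh$ has sum zero and satisfies $|q_u(h)|\le C\rho(nh_u^2+\|h\|_2^2)$. Map $h$ to the solution $h'$ of $Vh'=x-q(h)$ with $h'_N=0$. By \eqref{inv2}, this map preserves a cube of radius $C\|x\|_\infty/(n\rho)$ if $c_0$ is small. Brouwer's theorem gives a fixed point $h$.

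Then $x=\bar Vh$ with $\bar V=\int_0^1V(\theta+sh)\,ds$, so $h$ satisfies \eqref{inv2}. The expansion follows by applying \eqref{inv} to $x$ and \eqref{inv2} to $q(h)$.
\end{proof}

Put $I'=I\cup\{N\}$ and $\psi(x)=\omega_n^{-1}(x_u/v_u-x_N/v_N)_{u\in I}$. It suffices to prove the theorem along subsequences on which $\tau/\nu_n$, $\sigma_u/\nu_n$ and $v_u/(n\rho)$ converge for $u\in I'$. On such a subsequence $\gamma_u/\nu_n$ converges in law to zero or to a Laplace variable. Hence $\Xi_n$ converges in law to a symmetric log-concave vector $\Xi$. Anderson's inequality \cite{And} gives
\begin{equation}\label{and}
\inf_{y\in\R^k}\E\ell(y+\Xi)=\E\ell(\Xi).
\end{equation}

\noindent{\bf Proof of part (i).}
Take any sequence of parameters $\theta\in\Theta_n$. Put $\xi=\tilde X-m(\theta)$ and $x=\xi-N^{-1}(\one^\top\gamma)\one$. Bernstein's inequality, \eqref{reg} and the tails of $\gamma$ give
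\[
\|x\|_\infty=O_p\big(\sqrt{n\rho\log n}+\log n+\epsilon^{-1}\log n\big)=o_p(n\rho).
\]
So Lemma \ref{l2} applies with probability tending to one, and $\hat\theta=\theta+h$.

The vector $x$ is centred, with $\Cov x\preceq C\nu_n^2\Id$. Hence $(Mx)_u=O_p(\omega_n/\sqrt n)$. By \eqref{inv2}, $h_u^2+\|h\|_2^2/n=O_p(\omega_n^2)$ for $u\in I$. Also $N^{-1}\one^\top\gamma=o_p(\nu_n)$. By \eqref{reg}, $V_{uu}/v_u\to1$ and $U_{uu}/\sigma_u^2\to1$. Therefore
\[
(\hat\theta-\theta)_I/\omega_n=\psi(\xi)+o_p(1).
\]
The degrees indexed by $I'$ share only a bounded number of edges, and the third absolute central moment of each weight is $O(\rho)$. By Lyapunov's theorem, $\psi(\xi)$ converges in law to $\Xi$.\qed

\medskip
\noindent{\bf Proof of part (ii).}
In view of (i), only the lower bound is needed.

\emph{Step 1: reduction to a location family.} Choose integers $J\to\infty$ with $J^6\le H_n$. Then $J^6\omega_n\to0$, and so $J^6=o(\sqrt n)$. Take a set $T'$ of $J$ vertices outside $I'$, put $T=I'\cup T'$, and fix $w\in T'$. Let $\mathcal T$ be the group of integer vectors that are supported on $T$ and have sum zero. Put
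\[
B=\{t\in\mathcal T:|t_u|\le J^2\nu_n\text{ for all }u\in T\setminus\{w\}\}.
\]
For $t\in B$ we have $\|t\|_1\le CJ^3\nu_n=o(n\rho)$. For $0\le s\le1$, Lemma \ref{l2} gives $\theta(st)\in\Theta_n$ with $m(\theta(st))=m(\theta^*)+st$. It also gives
\[
\{\theta(t)-\theta^*\}_I/\omega_n=\psi(t)+O(J^3/n+J^6\omega_n)=\psi(t)+o(1).
\]
By uniqueness and the inverse function theorem, $s\mapsto\theta(st)$ is continuously differentiable, with $V\dot\theta=t$. By \eqref{reg} and \eqref{inv2}, the Fisher information along this path is at most
\[
C\dot\theta^\top V\dot\theta=C\dot\theta^\top t\le C\|t\|_1^2/(n\rho)\le\|t\|_1 .
\]
Let $\xi=\tilde X-m(\theta^*)$ under $\theta^*$. By Theorem \ref{t3}, the law of $\tilde X-m(\theta^*)$ under $\theta(t)$ is within $C(J^3\omega_n)^{1/2}=o(1)$ of the law of $\xi+t$ in total variation.

Given an estimator, write $\phi(x)=\{\check\theta(m(\theta^*)+x)-\theta^*\}_I/\omega_n$. Uniformly over estimators,
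\begin{equation}\label{avg}
\sup_{\Theta_n}\mathcal R(\check\theta,\theta)\ge\frac1{|B|}\sum_{t\in B}\E\ell\{\phi(\xi+t)-\psi(t)\}-o(1).
\end{equation}
To bound this average we may condition on any auxiliary randomness, so assume that $\phi$ is nonrandom.

\emph{Step 2: averaging over translations.} This is the classical argument for location families \cite{GS}. Let $\mathcal F$ be generated by $X_{T^c}$, $\gamma_{T^c}$ and $\sum_{u\in T}\gamma_u$. Define $\zeta\in\mathcal T$ by $\zeta_u=\lfloor\xi_u\rfloor$ for $u\in T\setminus\{w\}$. The fractional parts of the $\xi_u$ are nonrandom and $\one^\top X=0$, so $\xi-\zeta$ is $\mathcal F$-measurable.

Substitute $y=t+\zeta$, and put $A_y=(\phi-\psi)(\xi-\zeta+y)$, which is $\mathcal F$-measurable. The average in \eqref{avg} is at least
\[
\frac1{|B|}\sum_{y\in B}\E\big[1\{y-\zeta\in B\}\,\ell\{A_y+\psi(\xi)\}\big].
\]
Removing the indicator changes this by at most $\sum_{u\in T\setminus\{w\}}\E|\zeta_u|/(J^2\nu_n)\le C/J$. Hence
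\begin{equation}\label{pit}
\sup_{\Theta_n}\mathcal R(\check\theta,\theta)\ge\E\inf_{y\in\R^k}\E\big[\ell\{y+\psi(\xi)\}\mid\mathcal F\big]-o(1).
\end{equation}
It remains to show that the law of $\psi(\xi)$ given $\mathcal F$ converges weakly, in probability, to the law of $\Xi$. Indeed, the translates of $\ell$ are uniformly bounded and Lipschitz, so \eqref{and} and \eqref{pit} then finish the proof. Since $X$ and $\gamma$ remain independent given $\mathcal F$, we treat them separately.

\emph{Step 3: the noise.} Assume $\tau>0$, since otherwise there is nothing to prove. The sum $S=\sum_{u\in T'}\gamma_u$ is symmetric and unimodal. Its characteristic function is $\{1+\tau^2(1-\cos y)\}^{-J}$. Therefore
\[
\TV(S,S+1)=\P(S=0)\le\frac1{2\pi}\int_{-\pi}^\pi\frac{dy}{1+J\tau^2(1-\cos y)}=(1+2J\tau^2)^{-1/2}.
\]
As $\E|\sum_{u\in I'}\gamma_u|\le C\tau$, the pair $(\gamma_{I'},\sum_{u\in T}\gamma_u)$ is within $C/\sqrt J$ of the independent pair $(\gamma_{I'},S)$ in total variation. So the expected total variation distance between the conditional and unconditional laws of $\gamma_{I'}$ tends to zero.

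\emph{Step 4: the degrees.} Put $Z_u=(X_u-\E X_u)/\sigma_u$. For $u\in I'$ and $v\in T'$, formula \eqref{inv} with $L=U$ gives
\[
\|\Lambda_{uv}(X)-Z_u/\sigma_u+Z_v/\sigma_v\|\le C/(n\sqrt\rho).
\]
Since $U\preceq Cn\rho\,\Id$, it follows that
\[
\Big\|\frac{\sigma_u}J\sum_{v\in T'}\Lambda_{uv}(X)-Z_u\Big\|\le C/\sqrt J .
\]
Write $Z=(Z_u)_{u\in I'}$. Apply Theorem \ref{t1}(ii) to the function $g(X_{T^c})e^{\mathrm iy^\top Z}$, where $g$ is complex and $|g|\le1$. The shift by $\one_u-\one_v$ multiplies this function by $e^{\mathrm iy_u/\sigma_u}$. Average over $v\in T'$ and multiply by $\sigma_u$. As $\sigma_u\to\infty$ and $\sigma_uR\to0$, we obtain
\[
\E\{g(X_{T^c})(\mathrm iy_u-Z_u)e^{\mathrm iy^\top Z}\}\to0,
\]
uniformly in $g$ and in $y$ from bounded sets.

Let $\varphi(y)=\E(e^{\mathrm iy^\top Z}\mid X_{T^c})$. Taking the supremum over $g$ gives $\E|\partial_u\varphi(y)+y_u\varphi(y)|\to0$, uniformly on bounded sets. Integrating the derivative of $s\mapsto e^{s^2\|y\|_2^2/2}\varphi(sy)$ over $[0,1]$ gives $\E|\varphi(y)-e^{-\|y\|_2^2/2}|\to0$. So the law of $Z$ given $X_{T^c}$ converges weakly, in probability, to the standard normal law. Together with Step 3, this proves the claim.\qed

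\subsection{Proofs of the corollaries}
\noindent{\bf Proof of Corollary \ref{c1}.}
In the Probit model, $\iota/\mu'=\mu'/c=\Phi'/\{\Phi(1-\Phi)\}\asymp1+|x|$. Thus $\Gamma\le CQ_n$, and the first claim follows from Theorem \ref{t2}. The inequalities in its proof also give $U_0\preceq CG$.

Put $h=G^{-1}z/(z^\top G^{-1}z)^{1/2}$, extended by $h_N=0$. Then $h^\top Gh=1$ and $h^\top U_0h\le C$, so $\|h\|_\infty\le C\sqrt R$. Fix $H$, and consider $\theta^*+yh$ for $|y|\le H$. The logarithmic derivatives of $\mu'$ and $c$ are $O(Q_n)$. So each $c_e$ changes by a factor $1+o(1)$, and each weight of $V$ changes by at most $CHQ_n^2\sqrt R\,c_e=o(c_e)$. Consequently $\|U_0^{-1/2}\{V_0(y)-V_0\}h\|_2\to0$ and $h^\top G(y)h\to1$, uniformly in $y$.

By Theorem \ref{t2}, the information in $X$ about $y$ is $1+o(1)$ on $[-H,H]$. The van Trees inequality \cite{GL}, with the prior density $H^{-1}\cos^2(\pi y/2H)$, bounds the maximal mean squared error for $y$ below by $\{1+o(1)+\pi^2/H^2\}^{-1}$. The contrast is an affine function of $y$ with slope $(z^\top G^{-1}z)^{1/2}$. Letting $H\to\infty$ proves the second claim.

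If all pairs are observed, comparison with equal conductances gives $R\le C/\{n\Phi(-Q_n)\}\le CQ_ne^{Q_n^2/2}/n$. This proves the last claim.\qed

\medskip
\noindent{\bf Proof of Corollary \ref{c2}.}
Subtract the known entries, and let $X$ be the degree vector of $H$. Then $D=\TV(X+\gamma,X+\gamma+\delta_e)$. Put $\Lambda=\delta_e^\top U^+(X-\E X)$. Convolving Theorem \ref{t1}(ii) with the law of $\gamma$ gives
\[
\big|2D-\E|\E(\Lambda\mid X+\gamma)|\big|\le16\sqrt{rR}.
\]
The variable $\Lambda+\delta_e^\top U^+\gamma$ is a function of $X+\gamma$, so $\|\Lambda-\E(\Lambda\mid X+\gamma)\|\le\tau\|U^+\delta_e\|_2$. Finally, $\Lambda$ has variance $r$ and is a sum of independent centred terms, each bounded by $\sqrt{rR}$. The Berry--Esseen bound in Wasserstein distance gives $\E|\Lambda|=\sqrt{2r/\pi}+O(\sqrt{rR})$.\qed

\end{document}
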